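# Efficiency, Null Players and Equal Treatment: A Sharp Quartic Information Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many coalition values an attribution rule must depend on in order to satisfy efficiency, the null player property and equal treatment on every $n$-player game. The answer is $(5/192+o(1))\,n^4$. Any two of these axioms can be met with $n+1$ coalitions, while adding additivity to the three forces all $2^n$. The lower bound makes no assumption on the form of the rule. It is attained by a clipped version of ESENSC that is Lipschitz continuous, satisfies the dummy player property, positivity and desirability, and equals SHAP on 2-additive games. On ESENSC's own restricted domain, requiring either uniform continuity or the dummy player property raises the budget from at most $2n+2$ to the same quartic value.

## 1 Introduction

A feature attribution rule explains a prediction by dividing it among features, using the values of the model on coalitions of features. SHAP [8] applies the Shapley value [13], the only rule satisfying efficiency, the null player property, equal treatment and additivity. It depends on all $2^n$ coalition values.

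Hiraki, Ishihara, Kongo and Shino [3] turn the number of coalitions on which a rule depends into an axiom. Their rule ESENSC depends on $2n+2$ coalitions and keeps the first three of Shapley's axioms. However, it is undefined on some games, including the majority game, and it is discontinuous. Their Remark 1 shows that its five characterizing axioms are inconsistent on the class of all games when $n\ge4$.

This paper asks how large the information budget must be if efficiency, the null player property and equal treatment are to hold on all games. There are two reasons to ask. First, these axioms are what remains of Shapley's system without additivity, so their cost is a floor for every alternative to SHAP that keeps them. Second, the excluded games have measure zero but cannot be ignored, since a uniformly continuous rule extends to them.

We prove that the least budget is $(5/192+o(1))n^4$. For the upper bound, we clip the payoffs of ESENSC to intervals obtained from a shortest-path computation. The lower bound is the main part of the work. The axioms force the relevant coalitions to contain a walk from $\emptyset$ to $N$ for every ordering of the players, and we show that a random ordering blocks every such walk in a smaller family.

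Apart from [3], the closest lower bounds are those of Uribarri and Matakos [14]. They find the cost of computing SHAP exactly on games of bounded interaction order, by a dimension count for a prescribed linear target. Here no target is prescribed and the rule may be nonlinear or discontinuous. Nonlinear rules with the three axioms are known, such as the egalitarian least core studied in [7, 16], but that rule is defined through all coalitions. Work on partially defined games [1, 15] takes the family of known coalitions as given. We know of no earlier determination of even the order of growth of the least budget.

The paper thus contributes a lower bound with a sharp constant, a rule that attains it with several further properties of SHAP, and the cost of two repairs to ESENSC on its own domain. Section 2 fixes the setting, Section 3 constructs the rule, Section 4 presents the main theorem, and Section 5 concludes. Proofs are in the appendix.

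## 2 XAI–TU Games and Relevant Coalitions

Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is any function $v:2^N\to\mathbb R$, and $v(\emptyset)$ may be nonzero. A game is *binary* if its values lie in $\{0,1\}$. A rule $\psi$ assigns a vector $\psi(v)\in\mathbb R^N$ to each game in its domain. We write $i$ for $\{i\}$ and $\triangle$ for symmetric difference.

Every game is an interventional XAI–TU game in the sense of [3]. To see this, take the all-ones and all-zeros vectors as the data, explain the former, and let the model take the value $2v(S)-v(N)$ at the indicator vector of $S$.

**Definition 1** ([3]). A coalition $S$ is *relevant* to $\psi$ if two games in the domain of $\psi$ that differ only at $S$ receive different payoff vectors.

For a rule on all games, changing irrelevant values one at a time shows that the relevant values determine the payoffs. Their number is therefore the least number of evaluations needed when the coalitions are chosen in advance.

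To treat null players and symmetric players together, we add an auxiliary player $0$. Put $N_0=N\cup\{0\}$, with the conventions $S\cup0=S\setminus0=S$ and $\psi_0=0$. For distinct $i,j\in N_0$, an *$(i,j)$-move* replaces $S\cup i$ by $S\cup j$, where $S\subseteq N\setminus\{i,j\}$. Its *gain* is $v(S\cup j)-v(S\cup i)$. Thus a $(0,j)$-move adds $j$, and the reverse of an $(i,j)$-move is a $(j,i)$-move.

## 3 Solution Concepts

### 3.1 ESENSC

Following [3], let
$$b_j(v)=\tfrac12\bigl(v(j)-v(\emptyset)+v(N)-v(N\setminus j)\bigr).$$
Let $\mathcal A(v)$ consist of the players $j$ with $v(j)\ne v(\emptyset)$ or $v(N)\ne v(N\setminus j)$. ESENSC is defined on $\mathbb V=\{v:\mathcal A(v)\neq\emptyset\}$. It pays $b_j(v)+t$ to each $j\in\mathcal A(v)$ and zero to the others, with $t$ chosen so that the payoffs sum to $v(N)-v(\emptyset)$. It uses only the family $\mathcal C$ of coalitions of sizes $0,1,n-1,n$.

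### 3.2 Marginal Bounds

Our rule will satisfy the following property, which SHAP also has.

- **Marginal bounds.** For all distinct $i,j\in N_0$, the difference $\psi_j(v)-\psi_i(v)$ is at most the largest gain of an $(i,j)$-move.

Exchanging $i$ and $j$ shows that the difference is also at least the smallest gain. With $i=0$, the upper bound is Milnor's reasonableness [10]. The property implies the null player property and equal treatment, as well as the following.

- **Dummy player property.** A player whose marginal contributions all equal $c$ receives $c$.
- **Positivity.** A player whose marginal contributions are nonnegative receives a nonnegative payoff.
- **Desirability** [9]. If $v(S\cup j)\ge v(S\cup i)$ for all $S\subseteq N\setminus\{i,j\}$, then $\psi_j(v)\ge\psi_i(v)$.

### 3.3 Clipped ESENSC

Let $C_p=\{1,\dots,p\}$ and $C_0=\emptyset$. For $p\in N$, define
$$
\mathcal F_p=\begin{cases}\{S:\ |C_p\setminus S|\le2,\ |S\setminus C_p|\le1\}&\text{if }p\le n/2,\\[2pt]
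\{S:\ |C_{p-1}\setminus S|\le1,\ |S\setminus C_{p-1}|\le2\}&\text{if }p>n/2,\end{cases}
$$
and let $\mathcal F^*=\mathcal C\cup\mathcal F_1\cup\dots\cup\mathcal F_n$. Put
$$\mu_k=\tfrac12\,k(n-k)\min\{k,n-k\}.$$
Then $|\mathcal F_p|=\mu_p+O(n^2)$, and
$$
\sum_{k=0}^n\mu_k=n^4\int_0^{1/2}x^2(1-x)\,dx+O(n^3)=\frac5{192}n^4+O(n^3).\tag{1}
$$

The family is chosen for the following property.

**Lemma 1.** *Let $p\in N$, and let $0=i_0,i_1,\dots,i_m=p$ be distinct members of $N_0$. Then $C_{p-1}$ can be turned into $C_p$, without leaving $\mathcal F_p$, by making exactly one $(i_{r-1},i_r)$-move for each $r=1,\dots,m$, in a suitable order.*

The rule $\psi^{\mathrm{clip}}$ is computed as follows.

- Step 1: For distinct $i,j\in N_0$, let $c_{ij}$ be the largest gain of an $(i,j)$-move with both ends in $\mathcal F^*$.
- Step 2: Regard $c_{ij}$ as the length of an arc from $i$ to $j$. Let $u_j$ be the shortest-path distance from $0$ to $j$, and let $-\ell_j$ be the distance from $j$ to $0$.
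- Step 3: Choose $t$ so that the following payoffs sum to $v(N)-v(\emptyset)$:
$$
\psi^{\mathrm{clip}}_j(v)=\min\bigl\{u_j,\ \max\{\ell_j,\ b_j(v)+t\}\bigr\}.\tag{2}
$$

ESENSC also has the form (2), with $[\ell_j,u_j]$ replaced by $\mathbb R$ for $j\in\mathcal A(v)$ and by $\{0\}$ otherwise.

**Proposition 1.** *The rule $\psi^{\mathrm{clip}}$ is well defined on all games and has at most $\frac5{192}n^4+O(n^3)$ relevant coalitions. It is efficient, satisfies marginal bounds, and equals SHAP on 2-additive games. For all games $v,w$,*
$$\|\psi^{\mathrm{clip}}(v)-\psi^{\mathrm{clip}}(w)\|_1\le(4n^2+2)\,\|v-w\|_\infty .$$

Appendix A proves both statements. The rule uses a fixed numbering of the players, and we do not claim invariance under renumbering.

## 4 The Information Budget of the Three Axioms

Our main result shows that the budget of clipped ESENSC is asymptotically optimal, even if only three of its properties are required.

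**Theorem 1.** *Let $\beta(n)$ be the least number of relevant coalitions of a rule on all $n$-player games that satisfies the following axioms.*

- ***Efficiency.*** $\sum_{i\in N}\psi_i(v)=v(N)-v(\emptyset)$.
- ***Null player property.*** *If $v(S\cup i)=v(S)$ for all $S\subseteq N\setminus i$, then $\psi_i(v)=0$.*
- ***Equal treatment.*** *If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\psi_i(v)=\psi_j(v)$.*

*Then*
$$\beta(n)=\Bigl(\frac5{192}+o(1)\Bigr)n^4 .$$
*The lower bound already holds for rules defined only on binary games.*

Appendix C completes the proof, and Appendix D shows that each axiom is needed. By Proposition 1, marginal bounds, Lipschitz continuity and agreement with SHAP on 2-additive games can all be added without changing the leading term. The table compares the theorem with neighboring requirements.

| Requirement | Least number of relevant coalitions |
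|---|---|
| Any two of the axioms, on all games | at most $n+1$ |
| All three, on $\mathbb V$ | at most $2n+2$, by ESENSC [3] |
| All three, on all games | $(5/192+o(1))n^4$ |
| All three and additivity, on all games | $2^n$, by [13] |

The lower bound rests on two lemmas. Let $\pi=(\pi_1,\dots,\pi_n)$ be an ordering of $N$ and put $\pi_0=0$. For $1\le s\le n$, a *move across link $s$* is a $(\pi_{s-1},\pi_s)$-move or its reverse. A *$\pi$-walk* is a sequence of coalitions in which each step is a move across some link. A family $\mathcal F\subseteq2^N$ is *traversable* if, for every $\pi$, it contains a $\pi$-walk from $\emptyset$ to $N$.

**Lemma 2.** *If a rule on the binary games satisfies the three axioms, then its relevant coalitions form a traversable family.*

**Lemma 3.** *Every traversable family has at least $(5/192-o(1))n^4$ members.*

The reason for Lemma 3 is as follows. A walk in a small family must repeatedly carry members through stretches of $\pi$ in which members and nonmembers alternate. Doing so changes the status of three consecutive players at once. The family is fixed before $\pi$, so it must provide for nearly all of about $\mu_k$ possible triples in passing from size $k$ to size $k+1$. Summing over $k$ gives (1). Balanced-chain families [11] pose an extremal problem of similar form, with signings in place of orderings; we use no result about them.

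Lemma 3 is asymptotic, and its proof needs very large $n$. A weaker bound holds for every $n$.

**Corollary 1.** *We have $\beta(n)\ge\binom{n+1}2+1$. In particular, $\beta(n)>2n+2$ for $n\ge4$.*

The quartic bound also applies on the domain of ESENSC.

**Corollary 2.** *Among rules on $\mathbb V$ that satisfy the three axioms and are uniformly continuous, the least number of relevant coalitions is $(5/192+o(1))n^4$. The same holds with the dummy player property in place of uniform continuity.*

## 5 Conclusion

Efficiency, the null player property and equal treatment together require $(5/192+o(1))n^4$ relevant coalitions. The linear budget of ESENSC therefore depends on excluding some games, and also on giving up uniform continuity and the dummy player property. Clipped ESENSC removes all three limitations at the least possible leading cost.

Two questions remain open here. One is the size of the second-order term of $\beta(n)$. The other is the least number of evaluations when coalitions may be chosen adaptively. That is a different measure from the one in [3] and in this paper, and Appendix D shows that it is at most $n^2+1$.

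## Appendix

### A. Proofs of Lemma 1 and Proposition 1

Two standard devices are used: shifting indistinguishable tokens along a path, as in pebble motion [6], and solving difference constraints by shortest paths [2].

**Proof of Lemma 1.**

Case (i): $p>n/2$. Put $C=C_{p-1}$ and cut the path $i_0,\dots,i_m$ at its vertices outside $C$, which include $0$ and $p$. Each piece has the form $y,z_1,\dots,z_q,y'$, where $q\ge0$, the $z_r$ lie in $C$, and $y,y'$ do not. With $W=C\cup y\cup y'$, the sequence
$$W\setminus y',\ W\setminus z_q,\ \dots,\ W\setminus z_1,\ W\setminus y$$
lies in $\mathcal F_p$ and leads from $C\cup y$ to $C\cup y'$. The step from $W\setminus j$ to $W\setminus i$ is an $(i,j)$-move, so each arc of the piece is used once. Taking the pieces from first to last leads from $C$ to $C\cup p$.

Case (ii): $p\le n/2$. Put $C=C_p$ and cut the path at $0$ and at its vertices in $C$. Now the $z_r$ lie outside $C$. With $W=C\setminus\{y,y'\}$, the sequence
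$$W\cup y,\ W\cup z_1,\ \dots,\ W\cup z_q,\ W\cup y'$$
lies in $\mathcal F_p$, leads from $C\setminus y'$ to $C\setminus y$, and uses each arc of the piece once. Taking the pieces from last to first leads from $C\setminus p$ to $C$. ∎

**Proof of Proposition 1.** Call $x\in\mathbb R^{N_0}$ *compatible* if $x_j-x_i\le c_{ij}$ for all distinct $i,j$. Compatibility is preserved by coordinatewise maxima and minima, and by adding the same constant to every coordinate.

Put $b_0=0$. Then $b_j-b_i$ is the average gain of the $(i,j)$-moves with $S=\emptyset$ and $S=N\setminus\{i,j\}$. Their ends lie in $\mathcal C$, so $b$ is compatible. Consequently no cycle has negative length, the distances are attained by simple paths, $\ell_0=u_0=0$, and $\ell\le b\le u$. The triangle inequality shows that $\ell$ and $u$ are compatible.

Apply Lemma 1 to a shortest path from $0$ to $p$ and sum the gains. This gives $v(C_p)-v(C_{p-1})\le u_p$. Next apply it to the reversal of a shortest path from $p$ to $0$, and run the moves backwards. This gives $v(C_{p-1})-v(C_p)\le-\ell_p$. Hence
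$$\sum_{p\in N}\ell_p\le v(N)-v(\emptyset)\le\sum_{p\in N}u_p .$$

Let $x^v(t)$ be the vector on the right of (2). Its coordinates are continuous and nondecreasing in $t$. It equals $\ell$ for very negative $t$ and $u$ for large $t$. So a suitable $t$ exists, and all suitable $t$ give the same vector. This vector is compatible and its $0$-coordinate is zero, which proves marginal bounds. Only values on $\mathcal F^*$ are used, so (1) bounds the number of relevant coalitions.

In a 2-additive game, the Harsanyi dividends [4] of coalitions of size at least three vanish. Then $b_j$ is the dividend of $j$ plus half the dividends of the pairs containing $j$, which is SHAP (see also [3, Appendix B]). Thus $t=0$ is suitable and the rule returns SHAP.

Finally, let $\delta=\|v-w\|_\infty$. Passing from $v$ to $w$ changes each $b_j$ and $c_{ij}$ by at most $2\delta$, and each $\ell_j$ and $u_j$ by at most $2n\delta$. So $\|x^v(t)-x^w(t)\|_1\le2n^2\delta$. If $t$ and $t'$ are suitable for $v$ and $w$ respectively, monotonicity gives
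$$\|x^w(t)-x^w(t')\|_1=\Bigl|\sum_jx^w_j(t)-w(N)+w(\emptyset)\Bigr|\le2n^2\delta+2\delta .$$
Adding the two estimates finishes the proof. ∎

### B. Proofs of Lemma 2 and Corollaries 1 and 2

The first proof extends an idea of [3, Appendix G], where irrelevant values are altered to make a player null.

**Proof of Lemma 2.** Let $\mathcal F$ be the family of relevant coalitions. Binary games that agree on $\mathcal F$ receive the same payoffs, and efficiency gives $\emptyset,N\in\mathcal F$.

Fix $\pi$. Let $v$ be $0$ on the coalitions reachable from $\emptyset$ by a $\pi$-walk in $\mathcal F$, and $1$ elsewhere. For each $s$, the moves across link $s$ form a matching on $2^N$, and $v$ is constant on each matched pair contained in $\mathcal F$. Hence some binary game $v^s$ agrees with $v$ on $\mathcal F$ and is constant on every matched pair.

Player $\pi_1$ is null in $v^1$. For $s\ge2$, players $\pi_{s-1}$ and $\pi_s$ are symmetric in $v^s$. Since $\psi(v^s)=\psi(v)$ for each $s$, we obtain
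$$0=\psi_{\pi_1}(v)=\dots=\psi_{\pi_n}(v).$$
Efficiency gives $v(N)=v(\emptyset)=0$, so $N$ is reachable. ∎

We next use height functions, as is customary for exclusion processes [12]. Given $\pi$, define
$$h_X(s)=|X\cap\{\pi_s,\dots,\pi_n\}|,\qquad d(X,Y)=\sum_{s=1}^n|h_X(s)-h_Y(s)|,$$
with $h_X(n+1)=0$. Then $d$ is a metric and $\bigl||X|-|Y|\bigr|\le d(X,Y)$. A move across link $s$ changes $h(s)$ by exactly one and changes no other height.

**Proof of Corollary 1.** We have $d(\emptyset,N)=\binom{n+1}2$. A $\pi$-walk from $\emptyset$ to $N$ visits a coalition at every distance $0,1,\dots,\binom{n+1}2$ from $\emptyset$. Now apply Lemma 2. ∎

**Proof of Corollary 2.** For the upper bounds, restrict $\psi^{\mathrm{clip}}$ to $\mathbb V$. For the lower bounds, let $a(S)=|S|$. If $v$ is binary and $0<\eta<1$, then $v+\eta a\in\mathbb V$. We define a rule $\psi'$ on binary games.

If $\psi$ has the dummy player property, put $\psi'_i(v)=\psi_i(v+a/2)-1/2$. This rule satisfies the three axioms.

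If $\psi$ is uniformly continuous, the limit $\psi'(v)=\lim_{\eta\downarrow0}\psi(v+\eta a)$ exists. It inherits efficiency and equal treatment. If $i$ is null in $v$, then $i$ is null in the game $S\mapsto v(S)+\eta|S\setminus i|$. That game lies in $\mathbb V$ and is within $\eta$ of $v+\eta a$, so $\psi'_i(v)=0$.

In both cases, a coalition irrelevant to $\psi$ is irrelevant to $\psi'$. The lower bound of Theorem 1 therefore applies. ∎

### C. Proofs of Lemma 3 and Theorem 1

Theorem 1 follows from Proposition 1 and Lemmas 2 and 3, so it remains to prove Lemma 3. The proof has five claims.

Fix $0<\varepsilon<1/2$ and let $n$ be large in terms of $\varepsilon$. Implied constants depend at most on $\varepsilon$. Let $\mathcal F$ be traversable. We may assume $|\mathcal F|\le n^4$. Put
$$M=\lceil(\ln n)^2\rceil,\qquad L=\lceil M/144\rceil .$$

The first two claims concern an arbitrary ordering $\pi$. The *position* of $\pi_s$ is $s$. A set $D\subseteq N$ is *clustered* if each of its members is within $M$ positions of another member of $D$ or of position $0$.

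**Claim 1.** *If $d(X,Y)\le M$, then $X\triangle Y$ is clustered. If $d(X,Y)=M$ and $|X\triangle Y|\le12$, then $h_Y-h_X$ is a nonzero constant on some interval of $L$ positions.*

**Proof of Claim 1.** Put $g=h_Y-h_X$. Let $p_1<\dots<p_r$ be the positions of $X\triangle Y$, and let $p_0=0$. The difference $g(s)-g(s+1)$ is $\pm1$ at $p_1,\dots,p_r$ and zero elsewhere. So $g$ is constant on each block $\{p_{j-1}+1,\dots,p_j\}$, vanishes after $p_r$, and satisfies $|g|\le r$.

For each $j\ge1$, one of $g(p_j)$ and $g(p_j+1)$ is nonzero, and the corresponding block has length at most $d(X,Y)$. This proves the first statement. In the second, some block contributes at least $M/12$ to $d(X,Y)$, so it has length at least $M/144$. ∎

**Claim 2.** *Let $(w_1,w_2,w_3,w_4)=(\pi_s,\dots,\pi_{s+3})$ with $s\ge1$, where $w_1,w_3\in X$ and $w_2,w_4\notin X$. Suppose $h_Z-h_X$ is a nonzero constant on $\{s,\dots,s+3\}$. Then every $\pi$-walk from $X$ to $Z$ visits a coalition $Y$ such that $X\triangle Y$ contains $\{w_1,w_2,w_3\}$ or $\{w_2,w_3,w_4\}$.*

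**Proof of Claim 2.** Suppose some walk does not. Let $\chi(Y)=1$ if $w_2\in Y$ and $w_3\notin Y$, and let $\chi(Y)=0$ otherwise.

A visited coalition with $\chi=1$ differs from $X$ at $w_2$ and $w_3$, so it agrees with $X$ at $w_1$ and $w_4$. It therefore contains both $w_1,w_2$ and neither of $w_3,w_4$. No move across link $s+1$ or $s+3$ can start or end at such a coalition.

Thus, along the walk, only moves across link $s+2$ change $\chi(Y)$ or $h_Y(s+2)$. Each of these moves changes the two quantities by opposite amounts, so $h_Y(s+2)+\chi(Y)$ is constant.

We have $\chi(X)=0$. Since $h_Z-h_X$ has equal values at $s+1$ and $s+2$, the coalitions $Z$ and $X$ agree at $w_2$, so $\chi(Z)=0$. Hence $h_Z(s+2)=h_X(s+2)$, a contradiction. ∎

The following notions depend on $\mathcal F$ but not on $\pi$.

- For $B\subseteq N$, let $\Sigma(B)=\{Y\in\mathcal F:|B\triangle Y|=3\}$. Call $B$ a *hub* if $|\Sigma(B)|\ge n^{11/4}$. A hub need not belong to $\mathcal F$.
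- A *spoke of rank $k$* is a pair $(B,Y)$ in which $B$ is a hub, $Y\in\Sigma(B)$, and $\{|B|,|Y|\}=\{k,k+1\}$.
- Let $\mathcal G_k$ consist of the members of $\mathcal F$ whose size is within $5M$ of $k$. Let $\mathcal H_k$ consist of the hubs whose size is within $4M+1$ of $k$.
- An integer $k$ is *regular* if $\varepsilon n\le k\le(1-\varepsilon)n$ and $|\mathcal G_k|\le M^2n^3$.

Since $\sum_k|\mathcal G_k|\le(10M+1)n^4$, at most $2\varepsilon n+o(n)$ integers in $[0,n]$ are not regular.

**Claim 3.** *If $B\ne B'$, then $|\Sigma(B)\cap\Sigma(B')|\le3n^2$. If $k$ is regular, then $|\mathcal H_k|\le n^{1/3}$.*

**Proof of Claim 3.** Suppose $B\triangle T=B'\triangle T'$ for triples $T,T'$. Then $B\triangle B'=T\triangle T'$ has at most six members, and it meets $T$ because $T\ne T'$. This leaves at most $6\binom n2\le3n^2$ choices of $T$.

If $\mathcal H_k$ contained $q=\lceil n^{1/3}\rceil$ hubs, their sets $\Sigma(B)$ would all lie in $\mathcal G_k$. We would then have
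$$|\mathcal G_k|\ge qn^{11/4}-3n^2\binom q2\ge n^{37/12}-O(n^{8/3})>M^2n^3. \qquad ∎$$

For the next two claims, fix a regular $k$. Write $\mathcal G=\mathcal G_k$, and let $\mathcal T$ be the set of triples $B\triangle Y$ arising from spokes $(B,Y)$ of rank $k$.

For $X\in\mathcal G$, a *barrier* is a tuple $(w_1,w_2,w_3,w_4)$ of distinct players such that
$$w_1,w_3\in X,\qquad w_2,w_4\notin X,\qquad \{w_1,w_2,w_3\}\notin\mathcal T,\qquad\{w_2,w_3,w_4\}\notin\mathcal T .$$

Given also $\pi$ and an interval $I$ of $L$ positions, consider a sequence $(Y_1,T_1),\dots,(Y_q,T_q)$ and write $D_j=X\triangle Y_j$. Call the sequence *bad* if the following hold for every $j$.

- (a) $Y_j\in\mathcal G$, $|D_j|\le12$, $T_j$ is a triple contained in $D_j\setminus(D_1\cup\dots\cup D_{j-1})$, and $Y_j\triangle T_j$ is not a hub.
- (b) $D_j$ is clustered, and the positions of $T_j$ lie in $I$.

Only condition (b) depends on $\pi$.

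**Claim 4.** *If $|\mathcal T|\le(1-\varepsilon)\mu_k$, then some ordering $\pi$ has all of the following properties.*

1. *There are no $X,Y\in\mathcal G$ for which $X\triangle Y$ is clustered and has size $13$ or $14$.*
2. *For every $X\in\mathcal G$, every interval of $L$ positions contains $300$ disjoint barriers, each occupying four consecutive positions in order.*
3. *No $X\in\mathcal G$ and interval of $L$ positions admit a bad sequence of length $25$.*
4. *If $B,B'\in\mathcal H_k$ and $|B\triangle B'|\le42$, then $B$ and $B'$ agree on the first $3M+4$ players.*

**Proof of Claim 4.** Choose $\pi$ uniformly at random. We show that each property fails with probability $o(1)$.

*Property 1.* Fix $D$ of size $13$ or $14$. On the vertex set $D\cup\{0\}$, join two vertices when their positions differ by at most $M$. If $D$ is clustered, no member of $D$ is isolated, so this graph contains a forest with seven edges.

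There are $O(1)$ possible forests. Fix one, and root each of its trees, choosing $0$ as the root when possible. Reveal the positions of parents before those of their children. Each child falls within $M$ of its parent with conditional probability at most $2M/(n-14)$. The failure probability is therefore at most
$$|\mathcal G|^2\,O\bigl((M/n)^7\bigr)=O(M^{11}/n).$$

*Property 2.* Put $x=|X|=k+O(M)$. There are $x(x-1)(n-x)(n-x-1)$ tuples with the required membership pattern. A triple in $\mathcal T$ with two members in $X$ excludes at most $2(n-x)$ of them. A triple with one member in $X$ excludes at most $2x$, and other triples exclude none. Since $2\max\{k,n-k\}\mu_k=k^2(n-k)^2$, the number of barriers is at least
$$\varepsilon k^2(n-k)^2-O(Mn^3)\ge\tfrac14\varepsilon^3n^4-O(Mn^3).$$

Choose $\lfloor L/4\rfloor$ disjoint blocks of four consecutive positions in the interval, and reveal their occupants block by block. At each step, at most $4Ln^3$ tuples involve a player already revealed. So each block is a barrier with conditional probability at least $\varepsilon^3/5$. The number of barriers thus dominates a binomial variable with mean $\Omega(M)$. By the Chernoff bound [5, Chapter 2], it is below $300$ with probability $e^{-\Omega(M)}$. There are at most $M^2n^4$ choices of $X$ and the interval, and $M^2n^4e^{-\Omega(M)}=o(1)$.

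*Property 3.* Fix $X$, $I$, and a sequence of length $q\le24$ satisfying (a). Let $U=D_1\cup\dots\cup D_q$, so that $|U|\le288$. Whether the sequence is bad depends only on the positions of $U$. Condition on positions for which it is bad.

We bound the expected number of pairs $(Y,T)$ that extend it to a bad sequence. For a candidate satisfying (a), write $D=X\triangle Y$ and $E=D\setminus T$. Since $T\cap U=\emptyset$, the positions of $T$ lie in $I$ with conditional probability $O((M/n)^3)$.

Case (i): $E\subseteq U$. There are at most $2^{288}$ choices of $E$. The set $X\triangle E=Y\triangle T$ is not a hub, and $Y\in\Sigma(X\triangle E)$. So each $E$ allows fewer than $n^{11/4}$ candidates. This case contributes $O(M^3n^{-1/4})$.

Case (ii): $E\not\subseteq U$. There are at most $\binom{12}3|\mathcal G|$ candidates. For each, fix $e\in E\setminus U$ and reveal its position after all other positions of $D$. For $D$ to be clustered, $e$ must fall within $M$ of one of at most twelve known positions, counting position $0$. This has conditional probability $O(M/n)$. This case contributes $O(|\mathcal G|(M/n)^4)=O(M^6/n)$.

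The two contributions sum to at most $n^{-1/5}$. By induction on the length, the expected number of bad sequences of length $25$ is at most $n^{-5}$. A union bound over $X$ and $I$ gives failure probability at most $M^2/n$.

*Property 4.* By Claim 3, the failure probability is at most $n^{2/3}\cdot42(3M+4)/n=o(1)$. ∎

**Claim 5.** *There are at least $(1-\varepsilon)\mu_k$ spokes of rank $k$.*

**Proof of Claim 5.** Suppose not. Then $|\mathcal T|\le(1-\varepsilon)\mu_k$, and we may take $\pi$ from Claim 4. Take a $\pi$-walk from $\emptyset$ to $N$ in $\mathcal F$. Sizes change by at most one per move, so some part of the walk goes from size $k-4M$ to size $k+4M$ without leaving that range. Keep only this part, which lies in $\mathcal G$.

Let $X_0$ be its first coalition. Given $X_j$, let $X_{j+1}$ be the first later coalition with $d(X_j,X_{j+1})=M$. Stop at $X_J$ when there is none. The part of the walk from $X_j$ to $X_{j+1}$ is called a *stage*. Since the two ends of the walk are at distance at least $8M$, we have $J\ge1$.

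*Step 1: every stage yields a spoke of rank different from $k$.* Consider a stage from $X$ to $Z$. Every $Y$ in it has $d(X,Y)\le M$, so $X\triangle Y$ is clustered by Claim 1. A move changes $|X\triangle Y|$ by at most two. Property 1 therefore gives $|X\triangle Y|\le12$ throughout the stage.

By Claim 1, $h_Z-h_X$ is a nonzero constant on an interval $I$ of $L$ positions. Property 2 supplies $300$ disjoint barriers in $I$. For each barrier, Claim 2 gives a coalition $Y$ in the stage and a triple $T\subseteq X\triangle Y$ of consecutive players of that barrier. By the definition of a barrier, $T\notin\mathcal T$.

Select $25$ of these pairs $(Y,T)$ in turn, each time using a barrier disjoint from all previously selected sets $X\triangle Y$. This is possible because those sets contain at most $288$ players in total. By Property 3, the selected sequence is not bad. All the other conditions in (a) and (b) hold, so $B=Y\triangle T$ is a hub for some selected pair.

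On $T$, the set $B$ agrees with $X$. Hence $|B\cap T|\in\{1,2\}$, and the sizes of $B$ and $Y$ differ by one. So $(B,Y)$ is a spoke with $B\in\mathcal H_k$. Its rank is not $k$, because $T\notin\mathcal T$. Fix one such spoke for each stage.

*Step 2: the ranks for consecutive stages differ by at most one.* Let the two spokes be $(B,Y)$ and $(B',Y')$, with triples $T$ and $T'$. Passing through the initial coalitions of the two stages gives
$$d(Y,Y')\le3M,\qquad|B\triangle B'|\le3+36+3=42 .$$

Among $s\in\{1,\dots,3M+5\}$, at most $3M$ values have $h_Y(s)\ne h_{Y'}(s)$. At most four values make the prefix $P=\{\pi_1,\dots,\pi_{s-1}\}$ split $T$ or $T'$, since each triple occupies consecutive positions. Choose $s$ of neither kind. Then $|Y\setminus P|=|Y'\setminus P|$, and Property 4 gives $B\cap P=B'\cap P$. Therefore
$$|B\cap P|+|Y\setminus P|=|B'\cap P|+|Y'\setminus P| .$$
The left side is $|B|$ if $T\subseteq P$, and it is $|Y|$ if $T\cap P=\emptyset$. Likewise, the right side is $|B'|$ or $|Y'|$. So the sets $\{|B|,|Y|\}$ and $\{|B'|,|Y'|\}$ intersect, and the ranks differ by at most one.

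*Step 3: the ranks pass from below $k$ to above $k$.* Every coalition in the first stage has size at most $k-3M$, so the first rank is less than $k$. The final coalition of the walk is at distance less than $M$ from $X_J$, so $|X_J|>k+3M$. Every coalition in the last stage is within distance $2M$ of $X_J$ and hence has size greater than $k+M$. The last rank is therefore greater than $k$.

By Step 2, some rank equals $k$. This contradicts Step 1. ∎

We now count coalitions. For each regular $k$, discard every spoke $(B,Y)$ of rank $k$ for which $Y\in\Sigma(B')$ for some other $B'\in\mathcal H_k$. By Claim 3, at most $3n^2|\mathcal H_k|^2\le3n^{8/3}$ spokes of rank $k$ are discarded.

The remaining spokes, over all regular ranks, have distinct second coordinates. Indeed, if $(B,Y)$ has rank $k$ and $(B',Y)$ is another spoke, then $|B'|$ is within two of $k$. So $B'\in\mathcal H_k$, and $(B,Y)$ was discarded.

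Using Claim 5, equation (1) and $\mu_k\le n^3$, we obtain
$$
|\mathcal F|\ge\sum_{k\text{ regular}}\bigl((1-\varepsilon)\mu_k-3n^{8/3}\bigr)\ge\Bigl((1-\varepsilon)\frac5{192}-2\varepsilon-o(1)\Bigr)n^4 .
$$
Since $\varepsilon$ was arbitrary, this proves Lemma 3 and Theorem 1. ∎

### D. The role of each axiom and of adaptivity

If any one axiom in Theorem 1 is removed, at most $n+1$ coalitions are needed.

- The zero rule fails only efficiency and has no relevant coalition.
- Equal division of $v(N)-v(\emptyset)$ fails only the null player property and has two.
- The rule $\psi_p(v)=v(C_p)-v(C_{p-1})$ fails only equal treatment and has $n+1$.

**Remark 1.** *The three axioms can be met with at most $n^2+1$ adaptively chosen evaluations per game. By Theorem 1, any such procedure still uses at least $(5/192-o(1))n^4$ different coalitions across games.*

**Proof of Remark 1.** Evaluate $C_0,\dots,C_n$, and return zero if $v(N)=v(\emptyset)$. Otherwise these values reveal a player $i$ with a *witness*, meaning a set $S\not\ni i$ with $v(S)\ne v(S\cup i)$. Mark $i$.

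Process each marked player $i$ once, using its witness $S$. For every $j\ne i$, evaluate $S\cup j$ if $j\notin S$, and $(S\cup i)\setminus j$ if $j\in S$. The new coalition differs from one of $S$ and $S\cup i$ only at $j$, and from the other by exchanging $i$ and $j$. Its value differs from at least one of theirs. So either it gives a witness for $j$, and we mark $j$, or it shows that $i$ and $j$ are not symmetric.

At the end, no marked player is null and no marked player is symmetric to an unmarked one. Dividing $v(N)-v(\emptyset)$ equally among the marked players satisfies the three axioms. At most $n+1+n(n-1)=n^2+1$ coalitions are evaluated. ∎
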